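\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}_-}
\newcommand{\1}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Kt}{\widetilde K}
\newcommand{\zt}{\tilde z}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bfseries A closed form for the exact region between\\
Spearman's \(\rho\) and Chatterjee's \(\xi\) in both directions}
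\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee's rank correlation assigns two numbers to a bivariate copula \(C\), namely \(\xi(C)\) and \(\xi(C^\top)\).
We determine explicitly which triples \((\xi(C),\xi(C^\top),\rho(C))\) occur, where \(\rho\) is Spearman's rho.
For all \(a,b>0\), we express the best constant in
\(|\rho(C)|\le a\,\xi(C)+b\,\xi(C^\top)+\Phi(a,b)\)
as a single integral of complete elliptic integrals.
These inequalities cut the closure of the region out of \([0,1]^2\times[-1,1]\), and we identify the boundary points that are attained.
The extremal copulas solve a planar free boundary problem, which we integrate by means of the modular function.
This yields an explicit \(\xi\)--\(\rho\) region for exchangeable copulas and for the symmetrized versions of \(\xi\), and the quadratic Wasserstein distance between a square and a two-parameter family of parallelograms.
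We also answer a question of Orenday Lares and Rockel on Blomqvist's \(\beta\): for copulas that are stochastically increasing in both directions, the exact region is \(\beta^2/2\le\xi\le1-(1-\beta)^2\), \(0\le\beta\le1\).
\end{abstract}

\section{Introduction}\label{sec:intro}

The exact region of several dependence coefficients is the set of values that they can take simultaneously.
It contains every inequality that holds between them, and so it tells how to read one coefficient on the scale of the others.
This is of particular interest for Chatterjee's rank correlation \(\xi\) \cite{chatterjee,dss}, whose scale is still unfamiliar.
Ansari and Rockel \cite{ar} found its exact region with Spearman's \(\rho\).
Later work treats Spearman's footrule \cite{rockelfoot}, Blest's coefficient and its symmetrization \cite{rockelblest,rockelsym}, Blomqvist's \(\beta\) \cite{olr}, and the components of \(\xi\) under the reflections of the square \cite{siburg}.

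These regions use \(\xi\) in one direction.
A pair of variables has two such coefficients, one for predicting the second variable from the first and one for the converse.
When neither variable is the designated response, one takes their maximum, as proposed in \cite{chatterjee}, or their mean, which is the square of the measure of mutual dependence in \cite{ss}.
The one-directional results do not give the regions of these symmetric coefficients, because a copula that is extremal in one direction can be far from extremal in the other.
The tent copulas of Orenday Lares and Rockel \cite{olr} show this clearly: they have \(\xi=|\beta|^3/2\), while their transposes have \(\xi=|\beta|/2\).
That paper ends by asking what becomes of the \(\xi\)--\(\beta\) region for exchangeable copulas and for copulas that are stochastically increasing in both directions.

With two directions the problem changes in kind.
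In \cite{ar}, the optimization can be solved separately for each level of the second variable.
Once both directions are present, the objective is a Dirichlet energy, and the optimizer solves an elliptic equation with a free boundary.
The main result of this paper is that for Spearman's \(\rho\) both the optimizer and the optimal value can nevertheless be written down.

Let \(\CC\) be the class of bivariate copulas and \(C^\top(u,v)\coloneqq C(v,u)\).
With double integrals taken over \([0,1]^2\) unless stated otherwise,
\[
\xi(C)=6\iint(\partial_1C)^2-2,\qquad
\rho(C)=12\iint C-3,\qquad
\beta(C)=4C\bigl(\tfrac12,\tfrac12\bigr)-1.
\]
We call \((\xi(C),\xi(C^\top),\rho(C))\) the \emph{triple} of \(C\) and denote the set of all triples by \(\RR\).
The reflection \(\check C(u,v)\coloneqq u-C(u,1-v)\) has the same triple up to the sign of \(\rho\).
Let
\[
K(m)\coloneqq\int_0^{\pi/2}\frac{\mathrm d\varphi}{\sqrt{1-m\sin^2\varphi}},\qquad \Kt(m)\coloneqq K(1-m).
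\]
For \(a,b>0\), let \(\mu\in(0,1)\) be the unique solution of \(\Kt(\mu)/K(\mu)=\sqrt{a/b}\), and define
\begin{equation}\label{eq:Phi}
\Phi(a,b)\coloneqq\frac{1}{2\pi\sqrt{ab}\,K(\mu)^2\Kt(\mu)^2}
\int_0^1\Bigl[\Kt(m)^4-\bigl(\Kt(m)-\sqrt{ab}\,K(m)\bigr)_+^4\Bigr]\,\omega_\mu(m)\de m,
\end{equation}
where \(\omega_\mu(m)\coloneqq\frac{m}{1-\mu m}+\frac{m}{1-(1-\mu)m}\).
For \(x,y\in[0,1]\), put
\[
R(x,y)\coloneqq\inf_{a,b>0}\bigl\{ax+by+\Phi(a,b)\bigr\}.
\]
Section~\ref{sec:lens} constructs the \emph{lens copulas} \(C_{a,b}\), \(a,b>0\).
For \(a,b\ge0\) with \(ab=0\), we write \(C_{a,b}\) for the unique maximizer of \(\rho(C)-a\xi(C)-b\xi(C^\top)\).
These are the band copulas of \cite[Thm.~1]{ar}, their transposes, and the comonotonicity copula \(C_{0,0}=M\).

\begin{theorem}[Exact \(\xi\)--\(\xi^\top\)--\(\rho\) region]\label{thm:main}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
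\item For all \(a,b>0\), every \(C\in\CC\) satisfies
\begin{equation}\label{eq:main}
|\rho(C)|\le a\,\xi(C)+b\,\xi(C^\top)+\Phi(a,b),
\end{equation}
with equality if and only if \(C\in\{C_{a,b},\check C_{a,b}\}\).
The triple of \(C_{a,b}\) is
\[
\bigl(-\partial_a\Phi,\ -\partial_b\Phi,\ \Phi-a\,\partial_a\Phi-b\,\partial_b\Phi\bigr).
\]
\item The region \(\RR\) consists of all \((x,y,r)\) with \(x,y\in(0,1]\) and \(|r|<R(x,y)\), the origin, and the triples of \(C_{a,b}\) and \(\check C_{a,b}\) for \(a,b\ge0\).
Its closure is
\[
\bigl\{(x,y,r)\in[0,1]^2\times[-1,1]:|r|\le R(x,y)\bigr\}.
\]
\end{enumerate}
\end{theorem}

The region of \cite{ar} is the projection of \(\RR\) that forgets \(\xi(C^\top)\).
The symmetric coefficients correspond to \(a=b\), where \(\mu=\frac12\) and
\begin{equation}\label{eq:G1}
G_1(t)\coloneqq t\,\Phi(t,t)=\frac{2}{\pi K(\frac12)^4}\int_0^1\Bigl[\Kt(m)^4-\bigl(\Kt(m)-tK(m)\bigr)_+^4\Bigr]\frac{m\de m}{2-m}.
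\end{equation}

\begin{corollary}[Exchangeable copulas and symmetrized \(\xi\)]\label{cor:ex}
The exact region of \((\xi,\rho)\) over copulas with \(C=C^\top\) is \(\{(x,r):x\in[0,1],\ |r|\le R(x,x)\}\).
For \(0<x<1\), its boundary \(r=R(x,x)\) is the curve
\[
x=\frac{G_1(t)-tG_1'(t)}{2t^2},\qquad r=\frac{2G_1(t)}t-G_1'(t),\qquad t>0.
\]
The same set is the exact region over all copulas if \(\xi(C)\) is replaced by the maximum or by the mean of \(\xi(C)\) and \(\xi(C^\top)\).
\end{corollary}

For instance, the general inequality \(\rho^2\le2\xi\) improves to \(\rho^2\le c_*\,\xi\) for exchangeable copulas, with best constant \(c_*=8G_1(\infty)\approx1.687\), see Remark~\ref{rem:const}.
The function \(\Phi\) is also an optimal transport cost between a square and a parallelogram, see Corollary~\ref{cor:ot}.

We sketch the proof.
Maximizing \(\rho(C)-a\xi(C)-b\xi(C^\top)\) under the boundary conditions and the single constraint \(C\le M\) is an obstacle problem \cite{friedman}, with equation \(a\,\partial_1^2C+b\,\partial_2^2C=-1\) on \(\{C<M\}\).
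The work lies in solving it.
We use the Hessian of \(C\) as the independent variable.
It ranges over a circular triangle with three zero angles, which the modular function maps to a half-plane.
This is the hodograph method, and the closest precedent that we know is Polubarinova-Kochina's solution of the rectangular dam problem \cite{pk}, where integrals of the same type occur.
Two further facts make the answer explicit.
The product formula for Legendre functions determines the parameters of the solution from \(a\) and \(b\) (Lemma~\ref{lem:periods}).
And along each ray \(a/b=\text{const}\), the fifth derivative of the rescaled optimal value can be evaluated in closed form (Lemma~\ref{lem:fifth}).

Our second theorem settles the question of \cite{olr} on copulas for which both \(C\) and \(C^\top\) are stochastically increasing.
Such copulas are called \emph{conditionally increasing} (CI).

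\begin{theorem}[Exact \(\xi\)--\(\beta\) region under conditional increasingness]\label{thm:ci}
It holds that
\[
\bigl\{(\xi(C),\beta(C)):C\text{ is CI}\bigr\}
=\bigl\{(x,y)\in[0,1]^2:\tfrac12y^2\le x\le1-(1-y)^2\bigr\}.
\]
\end{theorem}

If only \(C\) is stochastically increasing, the bounds are \(\frac12y^3\) and \(1-\frac34(1-y)^2\) by \cite[Thm.~1.2]{olr}.
The second monotonicity assumption therefore moves both boundaries.

Section~\ref{sec:prelim} fixes notation and recalls facts on Legendre functions.
Section~\ref{sec:lens} constructs the lens copulas.
Theorem~\ref{thm:main} and its corollaries are proved in Section~\ref{sec:all}, and Theorem~\ref{thm:ci} in Section~\ref{sec:ci}.
Section~\ref{sec:end} lists questions that we leave open.

\section{Preliminaries}\label{sec:prelim}

We refer to \cite{nelsen} for copulas and write \(\Pi(u,v)=uv\) and \(M(u,v)=\min\{u,v\}\).
The class \(\CC\) is convex and compact in the uniform norm, and its members are Lipschitz and bounded above by \(M\).
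If \((U,V)\sim C\), then \(\partial_1C(u,\cdot)\) is the conditional distribution function of \(V\) given \(U=u\).
A copula is CI exactly when it is concave in each variable separately.

\emph{Dependence measures.}
With \(\|\cdot\|\) the norm of \(L^2([0,1]^2)\),
\begin{equation}\label{eq:xi}
\xi(C)=6\|\partial_1(C-\Pi)\|^2=1-6\iint\partial_1C\,(1-\partial_1C).
\end{equation}
Hence \(\xi\) is strictly convex, takes values in \([0,1]\), and vanishes only at \(\Pi\).
It is lower semicontinuous, because uniform convergence of copulas implies weak \(L^2\)-convergence of their derivatives.
From \(\rho(C)=12\iint(\frac12-u)\,\partial_1(C-\Pi)\) and the Cauchy--Schwarz inequality we get
\begin{equation}\label{eq:cs}
\rho(C)^2\le2\,\xi(C).
\end{equation}

For a uniform variable \(V\) and any random variable \(Z\), let \(\xi(V|Z)\coloneqq1-3\,\E|V_1-V_2|\), where \(V_1,V_2\) are conditionally independent copies of \(V\) given \(Z\).
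By~\eqref{eq:xi}, \(\xi(V|U)=\xi(C)\) if \((U,V)\sim C\).
Jensen's inequality and the triangle inequality give, respectively,
\begin{equation}\label{eq:dpi}
\begin{aligned}
\xi(V|Z')&\le\xi(V|Z)&&\text{if \(Z'\) and \(V\) are independent given \(Z\)},\\
\xi(V'|Z)&\le\xi(V|Z)+6\delta&&\text{if }|V'-V|\le\delta.
\end{aligned}
\end{equation}

\emph{Interpolation.}
Along a segment in \(\CC\), the coefficient \(\xi\) is continuous, while \(\rho\) and \(\beta\) are affine.
So if two members of a convex class share their value of \(\rho\), or of \(\beta\), then all intermediate values of \(\xi\) occur with that value, as in \cite[Lem.~2.1]{olr}.
For \(r\in[-1,1]\), let \(S_r\) be the copula of \((U,V)\) with \(V=L-U\) for \(U\le L\) and \(V=U\) otherwise, where \(1-2L^3=r\).
It is exchangeable and has the triple \((1,1,r)\).

\emph{Legendre functions.}
With \(m=2/(1+\zeta)\) and principal branches, put
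\[
P(\zeta)\coloneqq K\bigl(\tfrac{1-\zeta}2\bigr)=\sqrt m\,\Kt(m),\qquad
Q(\zeta)\coloneqq\sqrt m\,K(m),\qquad
\theta\coloneqq P/Q.
\]
Then \(P=\frac\pi2P_{-1/2}\) is holomorphic off \((-\infty,-1]\), and \(Q=Q_{-1/2}\) is holomorphic and zero-free off \((-\infty,1]\).
Both are annihilated by
\[
\LL_\zeta\coloneqq\partial_\zeta(\zeta^2-1)\partial_\zeta+\tfrac14.
\]
Values on the real axis are understood as limits from the lower half-plane \(\HH\).
We use the following classical facts, see \cite[\S\S14.5, 19.7]{dlmf} and, for~\eqref{eq:modular}, \cite[Ch.~7, Sec.~3.5]{ahlfors}.
On \(\HH\),
\begin{gather}
(\zeta^2-1)(P'Q-PQ')=\tfrac\pi2,\label{eq:wronski}\\
Q(\zeta)=P(-\zeta)+iP(\zeta),\label{eq:connect}\\
\Re\theta>0,\qquad-1<\Im\theta<0.\label{eq:modular}
\end{gather}
Indeed, \(i\theta\) is the inverse of the modular function, evaluated at \(m\).
The function \(P\) is positive and decreasing on \((-1,\infty)\), with \(P(1)=\frac\pi2\).
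Further, \(Q>0\) on \((1,\infty)\), \(Q/i>0\) on \((-\infty,-1)\), and \(\theta\) increases from \(0\) to \(\infty\) on \((1,\infty)\).
The singularities at \(\pm1\) are logarithmic.
At infinity, \(\sqrt\zeta\,Q(\zeta)\) is holomorphic and nonzero, and \(\theta=O(\log|\zeta|)\).

For \(-1<\alpha<1<\gamma\), let \(\delta\coloneqq\sqrt{(1-\alpha^2)(\gamma^2-1)}\) and
\[
\Delta\coloneqq\zeta^2+\alpha^2+\gamma^2-2\alpha\gamma\zeta-1=(\zeta-\alpha\gamma)^2+\delta^2,\qquad k\coloneqq\Delta^{-1/2}.
\]
The next lemma is the classical product formula for Legendre functions.
We include the proof because its first step is used again later.

\begin{lemma}[Product formula]\label{lem:product}
Every branch of \(k\) satisfies \(\LL_\zeta k=\LL_\alpha k=\LL_\gamma k\).
For \(F\in\{P,Q\}\), fixed \(\gamma\), and \(\alpha\) close to \(1\),
\[
\int_0^\pi F(\alpha\gamma+i\delta\cos\varphi)\de\varphi=2P(\alpha)F(\gamma).
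\]
\end{lemma}

\begin{proof}
Differentiation gives
\[
\LL_\zeta k=\tfrac14k+2(\alpha\gamma\zeta-1)k^3+3(\alpha^2-1)(\gamma^2-1)(\zeta^2-1)k^5,
\]
which is symmetric in the three variables.
Fix a small circle around \(\gamma\).
For \(\alpha\) near \(1\), it encloses both zeros of \(\Delta\), and we take on it the branch of \(k\) close to \(1/(\zeta-\gamma)\).
Shrinking the circle to the segment between the zeros shows that the integral in the statement equals \(\frac1{2i}\oint Fk\de\zeta\).
This expression is holomorphic in \(\alpha\) near \(1\) and equals \(\pi F(\gamma)\) at \(\alpha=1\).
By the first claim and two integrations by parts, it is annihilated by \(\LL_\alpha\).
The only solutions that are holomorphic at \(1\) are the multiples of \(P\).
\end{proof}

\section{Lens copulas}\label{sec:lens}

We now construct the extremal copulas from two holomorphic functions \(z\) and \(w\).
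The first parametrizes the support, a convex lens around the diagonal.
The second supplies the two conditional distribution functions.
Lemma~\ref{lem:periods} shows that the pieces have the right sizes, and Proposition~\ref{prop:lens} assembles them.

Fix \(a,b>0\), let \(\mu\) be as in~\eqref{eq:Phi}, and put
\[
t\coloneqq\sqrt{ab},\qquad\alpha\coloneqq2\mu-1,\qquad X\coloneqq K(\mu)=P(-\alpha),\qquad Y\coloneqq\Kt(\mu)=P(\alpha).
\]
Thus \(a=tY/X\) and \(b=tX/Y\).
Define \(\gamma>1\) by \(\theta(\gamma)=t\), and let \(q\coloneqq Q(\gamma)\).

The polynomial \(\Delta\) is positive on \(\R\) and has the single zero \(\zeta_0=\alpha\gamma-i\delta\) in \(\HH\).
Let \(\Sigma\) be the Riemann surface of \(k\) over \(\HH\), that is, the double cover branched at \(\zeta_0\), and let \(\iota\) exchange its sheets.
The coordinate \(\sqrt{(\zeta-\zeta_0)/(\zeta-\bar\zeta_0)}\) identifies \(\Sigma\) with the unit disc, and \(k\de\zeta\) is a holomorphic form on it.
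The boundary consists of two copies of the real line.
Let \(\Gamma\) be the copy on which \(k>0\).
In the positive orientation, it runs from a point \(O\), where \(\zeta=+\infty\), to \(\iota O\), where \(\zeta=-\infty\).
We split it into the arcs \(\Gamma_1\), \(\Gamma_2\), \(\Gamma_3\) on which \(\zeta>1\), \(|\zeta|<1\), and \(\zeta<-1\).
Define
\begin{equation}\label{eq:zw}
z\coloneqq-\frac1{2q}\int_OQ\,k\de\zeta,\qquad w\coloneqq-\frac1{2q}\int_OP\,k\de\zeta.
\end{equation}
These functions are holomorphic on \(\Sigma\) and continuous on its closure, and \(\mathrm dw=\theta\de z\).
Since \(k\circ\iota=-k\), the sums \(z+z\circ\iota\) and \(w+w\circ\iota\) are constant.

\begin{lemma}[Periods]\label{lem:periods}
It holds that \(z(\iota O)=X+iY\) and \(w(\iota O)=Y+tX+itY\).
\end{lemma}

\begin{proof}
Fix \(\gamma\), and denote the two values by \(z_\alpha\) and \(w_\alpha\).
They equal \(\frac1{2q}\int_\R Fk\de\zeta\) with \(F=Q\) and \(F=P\), so they are real-analytic in \(\alpha\in(-1,1)\).
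They also equal \(2z(\zeta_0)\) and \(2w(\zeta_0)\), because \(\iota\) fixes \(\zeta_0\).

Let \(\alpha\) be close to \(1\).
Integrate from \(O\) along the real axis to \(\alpha\gamma>1\), which gives a real contribution, and then down to \(\zeta_0\).
On the second part, \(\zeta=\alpha\gamma-i\delta\cos\varphi\) with \(\varphi\) running from \(\frac\pi2\) to \(0\), and \(k\de\zeta=i\de\varphi\).
By Lemma~\ref{lem:product}, the imaginary part of the value in question is
\[
\frac1q\int_0^{\pi/2}\Re F(\alpha\gamma-i\delta\cos\varphi)\de\varphi=\frac{P(\alpha)F(\gamma)}q.
\]
So \(\Im z_\alpha=Y\) and \(\Im w_\alpha=tY\), and by analyticity this holds for all \(\alpha\in(-1,1)\).

By~\eqref{eq:connect} and the substitution \(\zeta\mapsto-\zeta\), we have \(z_\alpha=\overline{w_{-\alpha}}+iw_\alpha\).
Replacing \(\alpha\) by \(-\alpha\) exchanges \(X\) and \(Y\).
Taking imaginary parts therefore gives \(\Re w_\alpha=Y+tX\).
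Taking real parts then gives \(\Re z_\alpha=(X+tY)-tY=X\).
\end{proof}

\begin{proposition}[Lens copulas]\label{prop:lens}
The relation \(z=Xu+iYv\) identifies \(\Sigma\) with an open convex set \(\Omega\subset[0,1]^2\), symmetric about \((\frac12,\frac12)\).
The function
\[
c_{a,b}\coloneqq\frac{\Re\theta}{\sqrt{ab}}\,\1_\Omega
\]
is the density of a continuously differentiable CI copula \(C_{a,b}\), and \(c_{a,b}(1-u,1-v)=c_{a,b}(u,v)\).
Outside \(\Omega\) we have \(C_{a,b}=M\).
For every Lipschitz function \(D\) that vanishes on the boundary of the square,
\begin{equation}\label{eq:weak}
\iint\bigl(a\,\partial_1C_{a,b}\,\partial_1D+b\,\partial_2C_{a,b}\,\partial_2D\bigr)=\iint_\Omega D.
\end{equation}
\end{proposition}

\begin{proof}
Along \(\Gamma\), the form \(-k\de\zeta\) is positive, so \(\arg\mathrm dz=\arg Q\).
This argument is \(0\) on \(\Gamma_1\) and \(\frac\pi2\) on \(\Gamma_3\).
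On \(\Gamma_2\), it increases from \(0\) to \(\frac\pi2\) by~\eqref{eq:connect}.
By Lemma~\ref{lem:periods}, the point \((u,v)\) thus starts at \((0,0)\), follows the bottom edge, crosses to the right edge along an increasing convex arc, and follows that edge to \((1,1)\).
Since \(z\circ\iota=X+iY-z\), the other half of \(\partial\Sigma\) traces the reflection of this path in the center.
Hence \(z\) maps \(\partial\Sigma\) bijectively onto a convex Jordan curve.
By the argument principle, it maps \(\Sigma\) conformally onto the interior, and it is a homeomorphism of the closures.
The rest of the square consists of a piece \(N\) at the corner \((1,0)\) and its reflection.

On \(\overline\Omega\), define
\[
h_1\coloneqq\frac{\Im w}{tY},\qquad h_2\coloneqq-\frac{\Im(z-iw)}{tX}.
\]
Both vanish at \(O\) and equal \(1\) at \(\iota O\) by Lemma~\ref{lem:periods}, so \(h_j\circ\iota=1-h_j\).
The form \(\mathrm dw\) is real on \(\Gamma_1\cup\Gamma_2\), so \(h_1=0\) there.
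By~\eqref{eq:connect}, \(\mathrm d(z-iw)\) is real on \(\Gamma_2\cup\Gamma_3\), so \(h_2=1\) there.
We may therefore extend \((h_1,h_2)\) continuously to the square, by \((0,1)\) on \(N\) and by \((1,0)\) on its reflection.
Then
\begin{equation}\label{eq:bdry}
h_1(u,0)=h_2(0,v)=0,\qquad h_1(u,1)=h_2(1,v)=1.
\end{equation}
In \(\Omega\), the identity \(\mathrm dw=\theta\,(X\de u+iY\de v)\) gives
\begin{equation}\label{eq:hess}
\partial_2h_1=\partial_1h_2=\frac{\Re\theta}t,\qquad a\,\partial_1h_1=\Im\theta,\qquad b\,\partial_2h_2=-1-\Im\theta.
\end{equation}
By~\eqref{eq:modular}, the first quantity is positive and the other two are negative.
On each horizontal or vertical line through the open square, \(h_j\) is thus continuous, smooth and monotone on one interval, and constant on either side of it.
In particular, it is absolutely continuous.

It follows that \(h_1(u,v)=\int_0^vc_{a,b}(u,s)\de s\) and \(h_2(u,v)=\int_0^uc_{a,b}(s,v)\de s\).
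By~\eqref{eq:bdry}, \(c_{a,b}\) is the density of a copula with \(\partial_jC_{a,b}=h_j\), and by~\eqref{eq:hess} this copula is concave in each variable.
The symmetry of the density follows from \(\theta\circ\iota=\theta\).
On \(N\), integrating \(h_2=1\) from the bottom edge gives \(C_{a,b}=v\ge M\), hence \(C_{a,b}=M\).
On the reflected piece, integrating \(h_1=1\) from the left edge gives the same.
Finally, \(a\,\partial_1h_1+b\,\partial_2h_2=-\1_\Omega\) a.e., and integration by parts yields~\eqref{eq:weak}.
\end{proof}

\section{The region for all copulas}\label{sec:all}

For \(a,b\ge0\), let
\[
\Lambda(a,b)\coloneqq\max_{C\in\CC}\bigl\{\rho(C)-a\,\xi(C)-b\,\xi(C^\top)\bigr\}.
\]
The maximum exists by compactness and semicontinuity.
The maximizer is \(M\) for \(a=b=0\), and otherwise it is unique by strict convexity.
The function \(\Lambda\) is convex, Lipschitz, and symmetric, with values in \([0,1]\).
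We first show that the lens copulas are the maximizers, then that \(\Lambda=\Phi\), and then that the points between the two boundary surfaces are attained.

\begin{proposition}[Optimality]\label{prop:opt}
For \(a,b>0\), the maximizer in \(\Lambda(a,b)\) is \(C_{a,b}\).
\end{proposition}

\begin{proof}
Let \(C\in\CC\) and \(D\coloneqq C-C_{a,b}\).
By~\eqref{eq:weak}, the objective at \(C\) minus the objective at \(C_{a,b}\) equals
\[
12\iint_{[0,1]^2\setminus\Omega}D-6a\|\partial_1D\|^2-6b\|\partial_2D\|^2.
\]
Outside \(\Omega\) we have \(D=C-M\le0\), so this is negative unless \(D=0\).
\end{proof}

\emph{The optimal value.}
Fix \(s>0\) and let \((a,b)=(ts,t/s)\) move along a ray.
Then \(\mu\), \(\alpha\), \(X\), and \(Y\) do not depend on \(t\).
Put
\[
G(t)\coloneqq t\,\Lambda(ts,t/s),\qquad\zt\coloneqq z-\tfrac12(X+iY),\qquad J(t)\coloneqq\int_\Gamma\zt^2\de w.
\]

\begin{lemma}[First derivative]\label{lem:first}
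There is an affine function \(A\) such that, for a.e.\ \(t>0\),
\[
X^2Y^2\,G'(t)=-6\Im\bigl[(X-iY)J(t)\bigr]+A(t).
\]
\end{lemma}

\begin{proof}
Let \((x,y,r)\) be the triple of \(C_{a,b}\).
By Proposition~\ref{prop:opt}, \((-x,-y)\) is a subgradient of \(\Lambda\) at \((a,b)\).
Hence \(G'=\Lambda-ax-by=r-2ax-2by\) for a.e.\ \(t\).
With \(D=C_{a,b}-\Pi\), we have \(r=12\iint D\), and~\eqref{eq:weak} and~\eqref{eq:xi} give \(ax+by=6\iint_\Omega D\).
Since \(D=M-\Pi\) outside \(\Omega\),
\[
G'=24\iint_N(1-u)v\de u\de v=12\int_{\Gamma_2}(1-u)^2v\de v.
\]

Now consider the form \((z-X)^3\de w\), where \(z-X=-X(1-u)+iYv\).
It is real on \(\Gamma_1\).
On \(\Gamma_2\) we have \(\mathrm dw=Y\de v\).
On \(\Gamma_3\) we have \(u=1\) and \(\Re\mathrm dw=Y\de v\).
Therefore
\[
\Im\int_\Gamma(z-X)^3\de w=3X^2Y^2\int_{\Gamma_2}(1-u)^2v\de v-Y^4\int_0^1v^3\de v=\frac{X^2Y^2G'-Y^4}4.
\]
Both \(\zt\) and \(\mathrm dw\) change sign under \(\iota\).
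For odd \(j\), the form \(\zt^j\de w\) thus has the same integral over \(\Gamma\) and \(\iota\Gamma\).
By Cauchy's theorem these two integrals sum to zero, so they vanish.
Expanding \(z-X=\zt-\frac12(X-iY)\) gives
\[
\int_\Gamma(z-X)^3\de w=-\tfrac32(X-iY)J-\tfrac18(X-iY)^3\,w(\iota O),
\]
and \(w(\iota O)\) is affine in \(t\) by Lemma~\ref{lem:periods}.
\end{proof}

The quantity \(J\) is a threefold iterated integral.
Four more derivatives reduce it to the periods of Lemma~\ref{lem:periods}.

\begin{lemma}[Fifth derivative]\label{lem:fifth}
The function \(G\) is smooth on \((0,\infty)\), and
\[
G^{(5)}(t)=\frac{48\,q^6}{\pi^2X^2Y^2}\cdot\frac{\gamma(\gamma^2-1)}{\gamma^2-\alpha^2}.
\]
\end{lemma}

\begin{proof}
Put \(\kappa\coloneqq2/\pi\), \(e\coloneqq\gamma^2-1\), and
\[
Z_0\coloneqq\zeta-\alpha\gamma,\qquad Z_1\coloneqq\alpha-\gamma\zeta,\qquad Z_2\coloneqq\gamma-\alpha\zeta.
\]
In this proof, the subscripts \(\zeta,\alpha,\gamma,\theta,t\) denote partial derivatives.
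We have \(k_\zeta=-Z_0k^3\), \(k_\alpha=-Z_1k^3\), and \(k_\gamma=-Z_2k^3\).
Multiplying out shows that
\begin{gather}
Z_0Z_1=eZ_2-\gamma\Delta,\qquad Z_1Z_2=(\zeta^2-1)Z_0-\zeta\Delta,\qquad\gamma Z_1+e\zeta=-Z_0,\label{eq:alg}\\
(\gamma^2-\alpha^2)\,k_\zeta=\gamma(\alpha^2-1)\,k_\alpha-\alpha e\,k_\gamma.\label{eq:alg2}
\end{gather}

\emph{Step 1: the contour.}
Let the parameters vary in a small neighborhood of given values.
Move \(\Gamma\) to a fixed line \(\Im\zeta=-\varepsilon\) above \(\zeta_0\), keeping its orientation.
All integrals below are taken along this line.
We use \(\theta=\theta(\zeta)\) and \(t=\theta(\gamma)\) as independent variables, so that by~\eqref{eq:wronski}
\[
\partial_\theta=\kappa(\zeta^2-1)Q^2\,\partial_\zeta,\qquad\partial_t=\kappa e q^2\,\partial_\gamma.
\]
Define
\[
f\coloneqq\zt_\theta=-\frac\kappa2\,\frac{(\zeta^2-1)Q^3k}q,\qquad
g\coloneqq-\frac\kappa2\,\frac{eq^3k}Q,\qquad
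\psi\coloneqq\frac{\kappa^2}2\,eq^4Z_1k^2.
\]
Near either end of the line, these functions and \(\zt\) are convergent power series in \(\zeta^{-1/2}\), locally uniformly in \(t\).
The limits \(\mp\frac12(X+iY)\) of \(\zt\) do not depend on \(t\).
Hence \(\zt_t\), \(f\), \(g\), \(\psi\), and all their derivatives in \(\theta\) and \(t\) are \(O(|\zeta|^{-1/2})\).
Also \(\theta=O(\log|\zeta|)\) and \(\theta_\zeta=O(|\zeta|^{-1})\).
This justifies differentiation under the integral sign and removes all boundary terms below.
In particular \(J\) is smooth, and so is the locally Lipschitz function \(G\) by Lemma~\ref{lem:first}.
From \(J=\frac13\int\theta\de(\zt^3)\) we get
\begin{equation}\label{eq:J4}
J^{(4)}=-\frac13\int\partial_t^4(\zt^3)\de\theta.
\end{equation}

\emph{Step 2: two identities.}
We claim that
\begin{equation}\label{eq:two}
\zt_{tt}=g_\theta,\qquad fg_t+3f_tg=\psi_\theta.
\end{equation}
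Since \(\LL_\gamma q=0\), we have \(z_{tt}=\kappa^2eq^3\LL_\gamma(qz)\).
By~\eqref{eq:zw}, Lemma~\ref{lem:product}, and \(\LL_\zeta Q=0\),
\[
\LL_\gamma(qz)=-\frac12\int_OQ\,\LL_\zeta k\de\zeta=-\frac12(\zeta^2-1)(Qk_\zeta-Q'k)=-\frac1{2\kappa}\Bigl(\frac kQ\Bigr)_\theta.
\]
This is the first identity.
For the second, note that \(f\de\theta=-Qk\de\zeta/(2q)\), and that \(f^3g\) depends on \(\gamma\) only through the factor \(ek^4\).
Logarithmic differentiation gives
\[
(fg_t+3f_tg)\de\theta=\frac{\kappa^2}2\,eq^4\bigl(\gamma k^2-2eZ_2k^4\bigr)\de\zeta.
\]
By the first formula in~\eqref{eq:alg}, the bracket equals \((Z_1k^2)_\zeta\).

\emph{Step 3: removing \(\zt\).}
Leibniz' rule and~\eqref{eq:two} give
\[
\partial_t^4(\zt^3)=3\zt^2g_{tt\theta}+24\,\zt\zt_tg_{t\theta}+36\,\zt_t^2g_\theta+18\,\zt g_\theta^2.
\]
Integrating the first three terms by parts turns the integrand into
\[
-24\,\zt_t(fg_t+3f_tg)+\zt\bigl(18g_\theta^2-6fg_{tt}-24f_tg_t\bigr).
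\]
By~\eqref{eq:two}, \(f_{tt}=g_{\theta\theta}\), and so \(\psi_{t\theta}=fg_{tt}+4f_tg_t+3gg_{\theta\theta}\).
The last display therefore equals \(-24\,\zt_t\psi_\theta+\zt\,(18gg_\theta-6\psi_t)_\theta\).
After one more integration by parts, \eqref{eq:J4} becomes
\begin{equation}\label{eq:J4b}
J^{(4)}=-2\int\bigl(4f_t\psi+f\psi_t-3fgg_\theta\bigr)\de\theta.
\end{equation}

\emph{Step 4: evaluation.}
The product \(f^4\psi\) depends on \(\gamma\) only through \(eZ_1k^6\), so
\[
(4f_t\psi+f\psi_t)\de\theta=-\frac{\kappa^3}4\,eq^5Q\Bigl[(2\gamma Z_1-e\zeta)k^3-6eZ_1Z_2k^5\Bigr]\de\zeta.
\]
For the remaining term, an integration by parts removes \(Q'\):
\begin{align*}
-3\int fgg_\theta\de\theta
&=\frac{3\kappa^3}8\,e^2q^5\int(\zeta^2-1)\bigl(Qk^2k_\zeta-Q'k^3\bigr)\de\zeta\\
&=-\frac{\kappa^3}4\,eq^5\int Q\Bigl[6e(\zeta^2-1)Z_0k^5-3e\zeta k^3\Bigr]\de\zeta.
\end{align*}
By the second and third formulas in~\eqref{eq:alg}, the two square brackets add up to \(2(\gamma Z_1+e\zeta)k^3=2k_\zeta\).
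Hence~\eqref{eq:J4b} reads
\[
J^{(4)}=\kappa^3eq^5\int Q\,k_\zeta\de\zeta.
\]
Lemma~\ref{lem:periods} says that \(\int Qk\de\zeta=-2Q(\gamma)(X+iY)\).
Differentiating this in \(\alpha\) and in \(\gamma\) and using~\eqref{eq:alg2}, we obtain
\[
(\gamma^2-\alpha^2)\int Q\,k_\zeta\de\zeta=-2\gamma(\alpha^2-1)\,q\,(X_\alpha+iY_\alpha)+2\alpha e\,Q'(\gamma)(X+iY).
\]
Multiply by \(X-iY\) and take imaginary parts.
The last term drops out, and \((\alpha^2-1)(XY_\alpha-YX_\alpha)=\frac\pi2\) by~\eqref{eq:wronski} and~\eqref{eq:connect}.
Thus
\[
\Im\bigl[(X-iY)J^{(4)}\bigr]=-\frac{\pi\kappa^3\gamma e\,q^6}{\gamma^2-\alpha^2},
\]
and Lemma~\ref{lem:first} gives the claim.
\end{proof}

\begin{proposition}[Optimal value]\label{prop:value}
For all \(a,b>0\), we have \(\Lambda(a,b)=\Phi(a,b)\).
\end{proposition}

\begin{proof}
Let \(H(t)\coloneqq t\,\Phi(ts,t/s)\) and \(\nu\coloneqq2/(1+\gamma)\).
Then \(\Kt(m)>tK(m)\) exactly for \(m<\nu\), so~\eqref{eq:Phi} gives
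\[
H^{(4)}(t)=-\frac{12}{\pi X^2Y^2}\int_0^\nu K(m)^4\,\omega_\mu(m)\de m.
\]
We have
\[
\frac{\mathrm d\nu}{\mathrm dt}=-\frac{\nu^2(\gamma^2-1)q^2}\pi,\qquad\nu^2K(\nu)^4=q^4,\qquad\omega_\mu(\nu)=\frac{4\gamma}{\gamma^2-\alpha^2}.
\]
Hence \(H^{(5)}=G^{(5)}\) by Lemma~\ref{lem:fifth}, and \(G-H\) is a polynomial.
Since \(\Kt^4\omega_\mu\) is integrable, \(H\) is bounded and \(H(0+)=0\).
By~\eqref{eq:cs}, \(0\le\Lambda(a,b)\le\min\{1,1/(2a)\}\), so \(G\) is also bounded with \(G(0+)=0\).
The polynomial is therefore zero.
\end{proof}

\emph{Attainment.}
The function \(\rho(C)+a(x-\xi(C))+b(y-\xi(C^\top))\) is affine in \((a,b)\), and it is concave and upper semicontinuous in \(C\) on the compact convex set \(\CC\).
Proposition~\ref{prop:value} and the minimax theorem \cite{sion} give, for \(x,y\in[0,1]\),
\begin{equation}\label{eq:dual}
R(x,y)=\inf_{a,b\ge0}\{ax+by+\Lambda(a,b)\}=\max\bigl\{\rho(C):\xi(C)\le x,\ \xi(C^\top)\le y\bigr\}.
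\end{equation}
It remains to raise the two values of \(\xi\) independently of each other.
We do this by moving mass within the cells of a fine grid, as in the approximation by shuffles \cite{mst}.

\begin{proposition}[Points between the boundaries]\label{prop:attain}
If \(x,y\in(0,1]\) and \(|r|<R(x,y)\), then \((x,y,r)\in\RR\).
\end{proposition}

\begin{proof}
For \(x=y=1\), take \(S_r\).
Otherwise we may assume \(y<1\), by transposition.
Let \(C\) attain the maximum in~\eqref{eq:dual}, choose \(p\in(0,1)\) with \(|r|<pR(x,y)\), and put
\[
B_\lambda\coloneqq(1-p)\Pi+p\bigl((1-\lambda)\check C+\lambda C\bigr),\qquad\lambda\in[0,1].
\]
Then \(\xi(B_\lambda)\le px\), \(\xi(B_\lambda^\top)\le py\), and \(\rho(B_0)<r<\rho(B_1)\).

Fix a large \(n\), let \((U,V)\sim B_\lambda\), and put \(I\coloneqq\lceil nU\rceil\) and \(I^*\coloneqq\lceil nV\rceil\).
Cut each interval \((\frac{j-1}n,\frac jn]\) into consecutive pieces \(A_{1j},\dots,A_{nj}\) of lengths \(\mathbb P(I=i,I^*=j)\).
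For \(\sigma,\eta\in[0,1]\), we define \((U',V')\) in two steps, each with fresh randomness.
With probability \(\eta\), draw \(V'\) uniformly from \(A_{II^*}\), and otherwise uniformly from \((\frac{I^*-1}n,\frac{I^*}n]\).
Let \(F_i\) be the distribution function of \(V'\) given \(I=i\), which is continuous.
With probability \(\sigma\), put \(U'\coloneqq(I-1+F_I(V'))/n\), and otherwise draw \(U'\) uniformly from \((\frac{I-1}n,\frac In]\).
Then \(U'\) and \(V'\) are uniform and lie within \(1/n\) of \(U\) and \(V\).

The triple \((x',y',r')\) of \((U',V')\) is continuous in \((\sigma,\eta,\lambda)\in[0,1]^3\).
Indeed, with \(u_i\coloneqq nu-i+1\),
\begin{align*}
\mathbb P(V'\le v\mid U'=u)&=\sigma\1_{\{F_i(v)\ge u_i\}}+(1-\sigma)F_i(v),\qquad i=\lceil nu\rceil,\\
\mathbb P(U'\le u\mid V'=v)&=\frac1n\sum_{i=1}^nF_i'(v)\Bigl[\sigma\1_{\{F_i(v)\le u_i\}}+(1-\sigma)\min\{1,(u_i)_+\}\Bigr].
\end{align*}
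The \(F_i\) are piecewise linear, with knots and slopes that are continuous in \((\eta,\lambda)\).
So both expressions converge for a.e.\ \((u,v)\) along a convergent sequence of parameters, and dominated convergence applies.

For large \(n\), the following holds on the faces of the cube.
\begin{itemize}[leftmargin=*]
\item If \(\sigma=0\), then \(x'\le px+6/n<x\) by~\eqref{eq:dpi}.
If \(\sigma=1\), then \(V'\) is a function of \(U'\), so \(x'=1\ge x\).
\item If \(\eta=0\), then \(y'\le py+6/n<y\) by~\eqref{eq:dpi}.
If \(\eta=1\), then \(V'\) determines \(I\), so \(y'\ge1-3/n>y\).
\item Since \(|r'-\rho(B_\lambda)|\le24/n\), we have \(r'<r\) if \(\lambda=0\) and \(r'>r\) if \(\lambda=1\).
\end{itemize}
By the Poincar\'e--Miranda theorem \cite{kulpa}, a continuous map on the cube with these sign conditions takes the value \((x,y,r)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
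(i) The inequality and its equality cases follow from Propositions~\ref{prop:opt} and~\ref{prop:value}, applied to \(C\) and \(\check C\).
By~\eqref{eq:Phi}, the convex function \(\Lambda=\Phi\) is differentiable on \((0,\infty)^2\).
Its subgradient \(-(\xi(C_{a,b}),\xi(C_{a,b}^\top))\) is therefore its gradient, which gives the triple.

(ii) The listed points belong to \(\RR\), by Proposition~\ref{prop:attain} and because the origin is the triple of \(\Pi\).
Conversely, let \(C\) have the triple \((x,y,r)\).
Then \(|r|\le R(x,y)\) by~(i), and \(xy=0\) forces \(C=\Pi\).
Suppose that \(x,y>0\) and \(|r|=R(x,y)\).
As \(\Lambda\ge0\), the infimum in~\eqref{eq:dual} is attained at some \(a,b\ge0\).
Then \(|r|-ax-by=\Lambda(a,b)\), so \(C\) or \(\check C\) equals \(C_{a,b}\).

The set \(\{|r|\le R(x,y)\}\) is closed because \(R\) is an infimum of affine functions.
By~\eqref{eq:dual}, \(R=0\) if \(xy=0\), and mixtures of \(\Pi\) and \(M\) show that \(R>0\) otherwise.
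So each point of this set is a limit of points from Proposition~\ref{prop:attain}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
The function \(R\) is symmetric, concave, and nondecreasing in each variable.
Hence \(|\rho(C)|\le R(x,x)\) if \(x\) is the mean or the maximum of \(\xi(C)\) and \(\xi(C^\top)\).
It suffices to attain each such point by an exchangeable copula.
For \(x=0\) and \(x=1\), use \(\Pi\) and \(S_r\).

Let \(0<x<1\).
By symmetry and convexity, the infimum in~\eqref{eq:dual} for \(R(x,x)\) is attained at a point \((t,t)\).
If \(C\) attains the maximum there, then
\[
R(x,x)=\rho(C)\le t\,\xi(C)+t\,\xi(C^\top)+\Lambda(t,t)\le2tx+\Lambda(t,t)=R(x,x).
\]
So \(C=C_{t,t}\).
Here \(t>0\), since \(\xi(M)=1>x\), and consequently \(\xi(C)=x\).
Conversely, each \(C_{t,t}\) lies on the boundary by Theorem~\ref{thm:main}~(i), which also gives the parametrization.
By uniqueness \(C_{t,t}\) is exchangeable, and by the central symmetry of its density so is \(\check C_{t,t}\).
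Their mixtures attain every \(r\) with \(|r|\le R(x,x)\) and have \(\xi\le x\).
Interpolation with \(S_r\) raises \(\xi\) to \(x\).
\end{proof}

\begin{remark}\label{rem:const}
By~\eqref{eq:G1}, \(G_1\) is increasing, concave, and bounded, so \(tG_1'(t)\to0\) as \(t\to\infty\).
For exchangeable copulas, minimizing \(|\rho|\le2t\xi+G_1(\infty)/t\) over \(t\) gives \(\rho^2\le8G_1(\infty)\,\xi\).
The boundary curve shows, as \(t\to\infty\), that this constant is optimal.
The constant can also be found without~\eqref{eq:Phi}.
For smooth \(D\) with compact support in the open square, \(\Pi+\varepsilon D\) is a copula for small \(\varepsilon\).
So the optimal constant equals \(48\sup_D(\iint D)^2/\|\nabla D\|^2\).
The supremum is the integral of the torsion function of the unit square, \(0.03514\ldots\), which gives \(c_*\approx1.687\).
\end{remark}

The lens copulas also solve a transport problem.
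Other explicit planar transport maps built from holomorphic functions are given in \cite{rs}.

\begin{corollary}[Transport from a parallelogram to a square]\label{cor:ot}
Let \(a,b>0\), and let \((U,T)\) and \((S,V)\) each be uniform on \([0,1]^2\).
After centering both laws, the squared quadratic Wasserstein distance between \((bU,U+aT)\) and \((S,V)\) is
\[
\tfrac1{12}\bigl[1+(1-a)^2+(1-b)^2-2\Phi(a,b)\bigr].
\]
An optimal coupling is \((U,V)\sim C_{a,b}\) with \((T,S)=\nabla C_{a,b}(U,V)\).
\end{corollary}

\begin{proof}
For any coupling, let \(C\) be the copula of \((U,V)\).
Twelve times the cost is
\[
3+a^2+b^2-2\bigl[\rho(C)+12a\operatorname{Cov}(T,V)+12b\operatorname{Cov}(S,U)\bigr].
\]
Given \(U\), the variable \(T\) is uniform, and its covariance with \(V\) is largest when the two are comonotone.
Hoeffding's covariance formula and~\eqref{eq:xi} give
\[
12\operatorname{Cov}(T,V)\le6\iint\partial_1C\,(1-\partial_1C)=1-\xi(C).
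\]
Likewise, \(12\operatorname{Cov}(S,U)\le1-\xi(C^\top)\).
If \(C\) has a density, then \((T,S)=\nabla C(U,V)\) is admissible and gives equality in both.
Now apply Theorem~\ref{thm:main}~(i).
\end{proof}

\section{The region for conditionally increasing copulas}\label{sec:ci}

The lower bound in Theorem~\ref{thm:ci} follows quickly from an inequality in \cite{olr}.
For the upper bound, we transfer the information at the center of the square to the whole diagonal.
The argument follows a staircase along the opposite diagonal, a device familiar from the study of separately convex functions \cite{cfm}.

\begin{lemma}[Diagonal bound]\label{lem:diag}
Every CI copula satisfies \(6\int_0^1(u-C(u,u))\de u\ge(1-\beta(C))^2\).
\end{lemma}

\begin{proof}
Write \(\beta=\beta(C)\), which is nonnegative because concavity gives \(C\ge\Pi\).
For \(s\in[0,\frac12]\) and \(s_\pm\coloneqq\frac12\pm s\), let
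\[
d(s)\coloneqq1-C(s_-,s_-)-C(s_+,s_+),\qquad p(s)\coloneqq2s_--C(s_+,s_-)-C(s_-,s_+).
\]
Both functions are nonnegative and Lipschitz, and \(p(\frac12)=0\).
The integral in the statement is \(\int_0^{1/2}d(s)\de s\).
By concavity in each variable, the four values of \(C\) above sum to at most \(4C(\frac12,\frac12)=1+\beta\).
Hence
\begin{equation}\label{eq:plus}
d+p\ge(1-\beta-2s)_+.
\end{equation}

The function \(A(u,v)\coloneqq v-C(u,v)\) is convex in each variable.
For \(0<s<\frac12\) and small \(\eta>0\), this gives
\begin{align*}
A(s_++\eta,s_-)-A(s_+,s_-)&\ge\tfrac\eta{2s}\bigl[A(s_+,s_-)-A(s_-,s_-)\bigr],\\
A(s_++\eta,s_--\eta)-A(s_++\eta,s_-)&\ge\tfrac\eta{2s}\bigl[A(s_++\eta,s_-)-A(s_++\eta,s_+)\bigr].
\end{align*}
Add these, divide by \(\eta\), and let \(\eta\to0\).
Then \(p_1(s)\coloneqq A(s_+,s_-)\) satisfies \(2sp_1'\ge2p_1-d\) a.e.
Applied to \(C^\top\), the same argument gives this inequality for \(p-p_1\).
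Summing, we find
\begin{equation}\label{eq:minus}
d-p\ge-sp'\qquad\text{a.e.}
\end{equation}
Twice~\eqref{eq:plus} plus~\eqref{eq:minus} reads \(3d\ge2(1-\beta-2s)_+-(sp)'\).
Integrating over \([0,\frac12]\) yields \(3\int_0^{1/2}d(s)\de s\ge\frac12(1-\beta)^2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Let \(C\) be CI and \(y\coloneqq\beta(C)\in[0,1]\).
For fixed \(v\), choose a nonincreasing version \(h\) of \(\partial_1C(\cdot,v)\).
Then
\[
\int_0^1h(1-h)\de u\ge h(v)\int_0^v(1-h)\de u+(1-h(v))\int_v^1h\de u=v-C(v,v).
\]
Integrated in \(v\), this is the known bound of \(\xi\) by Spearman's footrule for stochastically increasing copulas \cite{rockelfoot}.
Together with~\eqref{eq:xi} and Lemma~\ref{lem:diag}, it gives \(1-\xi(C)\ge(1-y)^2\).

Next, let \(g(v)\coloneqq2C(\frac12,v)-v\) and \(\ell(v)\coloneqq\min\{v,1-v\}\).
Jensen's inequality on the two halves of the \(u\)-axis gives \(\xi(C)\ge6\int_0^1g^2\), see \cite[Eq.~(1.4)]{olr}.
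The function \(g\) is concave, vanishes at \(0\) and \(1\), and equals \(y/2\) at \(\frac12\).
So \(g\ge y\ell\), and \(\xi(C)\ge y^2/2\).

Conversely, fix \(y\in[0,1]\).
The copula \(uv+y\,\ell(u)\ell(v)\) is CI, with \(\beta=y\) and \(\xi=y^2/2\).
The ordinal sum that places \(\Pi\) on \([\frac y2,1-\frac y2]^2\) and equals \(M\) elsewhere is also CI, with \(\beta=y\) and \(\xi=1-(1-y)^2\) by~\eqref{eq:xi}.
The CI class is convex, so interpolation gives all values in between.
\end{proof}

\section{Concluding remarks}\label{sec:end}

With one direction of \(\xi\), the boundary of the region with Spearman's \(\rho\) is piecewise algebraic \cite{ar}.
With both directions, it is governed by the two elliptic parameters \(\mu\) and \(\nu\), whose period ratios \(\Kt/K\) are \(\sqrt{a/b}\) and \(\sqrt{ab}\).
The first records how the two directions are weighted, and the second how strong the dependence is.

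The construction works because the bound \(C\le M\) is the only copula constraint that has to be imposed.
Positivity of the density then follows from~\eqref{eq:modular}.
We have no such construction for Blomqvist's \(\beta\), and the exact left boundary of the \(\xi\)--\(\beta\) region for exchangeable copulas, also asked for in \cite{olr}, is not determined here.
Another natural step is to add Kendall's \(\tau\) as a fourth coefficient, which puts a mixed term into the elliptic equation.
The identities in Lemma~\ref{lem:product} do not depend on the degree of the Legendre functions, which suggests looking for the extremal copulas among other degrees.

\end{document}
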